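# Marginal Cost Pricing with Recourse and without Cycling: An Approximation Scheme for Networks of Bounded Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic assignment models with recourse usually let link-states reset at every visit, which rewards travelers for driving in circles. Forbidding all revisits makes the routing subproblem NP-hard. The known remedy, which excludes only cycles of at most $m+1$ arcs, has had no performance guarantee. It is shown here that this relaxation converges exponentially fast on every directed network. Suppose that policies may depend on the traveler's history, that arc costs at different nodes are independent, and that their volatility, a measure of fluctuation relative to the cheapest arcs, is at most $K$. Then the relative error is at most $3000K^2e^{-m/(128K)}$, regardless of the size and topology of the network. For fixed $K$ and bounded out-degree, this yields a fully polynomial approximation scheme for the acyclic online shortest path problem. It also yields one for system optimal tolls, when delays are polynomials of fixed degree with nonnegative coefficients and the volatility bound holds at the optimum. The exponent of the convergence rate is optimal up to a constant factor. Under the Exponential Time Hypothesis, so is the exponent of the running time.

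**Keywords:** equilibrium with recourse; acyclic policies; online shortest paths; marginal cost pricing; approximation schemes

## 1 Introduction

Travelers who learn about incidents *en route* follow routing policies rather than fixed paths. Optimal policies are easy to compute if the network is acyclic, or if the states of the downstream arcs are drawn afresh whenever a node is reached (Polychronopoulos and Tsitsiklis, 1996; Waller and Ziliaskopoulos, 2002; Provan, 2003). This online shortest path (OSP) problem underlies the user equilibrium with recourse (UER) of Unnikrishnan and Waller (2009) and the system optimum with recourse (SOR) of Rambha et al. (2018). On networks with cycles, however, resetting lets a traveler circle a block to obtain a better draw. Markovian traffic assignment has a similar difficulty. There, one either confines travelers to an acyclic subnetwork (Dial, 1971; Li et al., 2026) or admits routes with cycles (Bell, 1995; Akamatsu, 1996; Baillon and Cominetti, 2008).

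A more credible assumption is that no traveler visits a node twice. Such a traveler samples each node once, so it no longer matters whether states reset. Rambha et al. (2018) proposed this model, proved that its routing subproblem is NP-hard, and replaced it with the $m$-SOR problem, in which travelers avoid only the previous $m$ nodes. Their tolls on the Sioux Falls network changed substantially between $m=0$ and $m=1$ and very little afterwards, and they suspected that small values of $m$ suffice in realistic instances. To our knowledge, no bound on the error of this relaxation has been proved, and no approximation scheme for the acyclic problem is known.

The main contribution of this paper is to show that the acyclic model can be solved to any accuracy when cost fluctuations are bounded. Costs at different nodes are assumed independent, and the bounds depend on a volatility parameter $K$ defined in Section 2. For example, if every cost is at least 1 and the cost of each arc varies by at most $R$, one may take $K=\max\{1,R^2/8\}$. The results are as follows.

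1. A memory of $m=O(K\log(2K/\varepsilon))$ nodes gives relative error at most $\varepsilon$ on every network. The proof converts an optimal policy of the relaxation into one that never revisits a node (Proposition 3).
2. For polynomial delays with nonnegative coefficients, the $m$-SOR tolls are exponentially close to optimal when imposed on travelers who never cycle. Here $K$ is measured at the optimum (Proposition 4).
3. For fixed $K$ and bounded out-degree, both problems have fully polynomial approximation schemes (Proposition 5).
4. The rate $e^{-\Theta(m/K)}$ is best possible. Under the Exponential Time Hypothesis, so is the exponent $\Theta(K)$ of $1/\varepsilon$ in the running time. Without a bound on $K$, a single random arc makes approximation NP-hard (Propositions 6 and 7).

To illustrate, consider a one-way ring of $k$ nodes with unit arc costs. Each node has an exit to the destination that costs 1 or 5 with equal probability. If $m\le k-2$, the traveler circles until an exit is cheap, at an expected cost of 2. An acyclic traveler must leave at the last node and pays $2(1+2^{-k})$. Thus no fixed $m$ removes all cycles, but the surviving cycles are worth very little.

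Two obstacles arise in a general network. First, a traveler cannot skip a loop, since he does not know in advance that he will make one, and the route that follows the loop may be barred by his current memory. Second, on a long trip, he may be almost certain to run into his own trail somewhere, and he must avoid being trapped by it. We handle the first obstacle by examining only returns after which the remembered nodes are never met again. We handle the second by steering the traveler so that a weighted probability of meeting his trail stays below one.

These arguments borrow the ideas of loop erasure (Lawler, 1980) and pessimistic estimators (Raghavan, 1988). Finite memory is itself a classical approximation to self-avoiding walks (Kesten, 1964) and to deterministic elementary paths (Irnich and Villeneuve, 2006).

The acyclic model should be distinguished from two others. In the no-reset or Canadian traveler problem (Papadimitriou and Yannakakis, 1991; Fried et al., 2013), travelers may backtrack over arcs whose states persist. That problem is not studied here. One could also require policies to be both acyclic and memoryless, which amounts to choosing an acyclic subnetwork. Our policies may use their history, as $m$-SOR policies do, because this is the class to which the relaxation converges.¹

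The rest of the paper is organized as follows. Section 2 introduces the model. Section 3 proves the convergence results for policies and tolls. Section 4 gives the approximation schemes, Section 5 demonstrates that the bounds are tight, and Section 6 summarizes the findings.

¹ Let the origin lead to nodes $a$ and $b$, each of which leads to the destination. Let these four arcs independently cost 1 or 5 with equal probability, and join $a$ and $b$ by unit arcs in both directions. The optimal cost is 4.5 for every $m\ge1$. A memoryless acyclic policy can use only one of the two unit arcs, and the best one costs 4.625.

## 2 Preliminaries

Let $G=(N,A)$ be a directed network with $n$ nodes and no self-loops or parallel arcs, and let $\Gamma(i)$ be the set of downstream nodes of $i$. Fix a destination $v$ that can be reached from every node. On each arrival at $i\ne v$, the traveler receives a *message* revealing the costs $(c_{ij})_{j\in\Gamma(i)}$. The message is drawn from a distribution that depends only on $i$, independently of everything earlier. Arcs leaving the same node may be correlated.

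A *policy* selects the next node using the history of the trip, the current message, and possibly private randomization. The trip $X_0,\dots,X_T$ ends on reaching $v$, and we require $\mathbb ET<\infty$. The cost paid at step $k$ is $c_k$.

A walk is *$m$-admissible* if it has no cycle of at most $m+1$ arcs. It is a *path* if it repeats no node. A policy is $m$-admissible, or *acyclic*, if its trip is almost surely $m$-admissible, or a path. Let $C^m(u)$ and $C^\infty(u)$ be the least expected costs from origin $u$ in these two classes. Clearly $C^m(u)\le C^\infty(u)$.

For $K\ge1$, the costs have *volatility at most $K$* if, in some unit of cost, two conditions hold at every node $i\ne v$. First,

$$\mathbb E\min_{j\in\Gamma(i)}c_{ij}\ge1. \tag{1}$$

Second, every variable $Y=\min_{j\in B}(c_{ij}+a_j)$, where $\emptyset\ne B\subseteq\Gamma(i)$ and the $a_j$ are constants, satisfies

$$\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{K\lambda^2}\qquad\text{for }|\lambda|\le1/K. \tag{2}$$

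We work in this unit. Letting $\lambda\to0$ shows that $\operatorname{Var}Y\le2K$. Given (1), the following cases satisfy (2).

- *Bounded spread.* If the cost of each arc lies in an interval of length $R$, so does $Y$. Hoeffding's lemma gives $K=\max\{1,R^2/8\}$.
- *Rare incidents.* If, in addition, each node has a message of probability at least $1-\alpha$, then $\operatorname{Var}Y\le\alpha R^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, one may take $K=\max\{1,R,\alpha R^2\}$.
- *Probit costs.* For jointly normal costs with variances at most $s^2$, Gaussian concentration (Boucheron et al., 2013) gives $K=\max\{1,s^2/2\}$.
- *Logit costs.* If independent Gumbel variables of scale $\mu$ are subtracted from fixed costs, then $-Y$ is Gumbel with the same scale. One may take $K=\max\{1,2\mu,2\mu^2\}$.

Now fix $m$. The traveler's *state* $Z_k$ lists the last $m+1$ nodes of his walk, or all of them if there are fewer. From a state $z$ ending at $i$, he may move to any $j\in\Gamma(i)$ that does not occur in $z$. The new state is written $z\cdot j$. A state is *terminal* if it ends at $v$, and *live* if a terminal state can be reached from it. Let $\Gamma(z)$ be the set of permitted nodes $j$ for which $z\cdot j$ is live. An $m$-admissible policy visits only live states.

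The optimality equations require $V=0$ at terminal states and, at the other live states,

$$V(z)=\mathbb E\,Y(z),\qquad Y(z)=\min_{j\in\Gamma(z)}\big(c_{ij}+V(z\cdot j)\big). \tag{3}$$

Given a solution $V$, define three quantities from the message at step $k$. Let $\xi_k=Y(Z_k)-V(Z_k)$. Let $\zeta_k$ be the cost of the cheapest arc leaving $X_k$ minus its expectation. Let $r_k=c_k+V(Z_{k+1})-Y(Z_k)\ge0$ be the *regret* of the decision. Then

$$c_k+V(Z_{k+1})=V(Z_k)+\xi_k+r_k,\qquad c_k\ge1+\zeta_k. \tag{4}$$

A rule that always has zero regret is called *greedy*.

**Proposition 1.** *Suppose the costs have volatility at most $K$. Then (3) has a nonnegative solution. For any such solution, every $m$-admissible policy started at a live state $z$ satisfies*

$$\mathbb E\sum_{k<T}c_k=V(z)+\mathbb E\sum_{k<T}r_k\ \ge\ \mathbb ET. \tag{5}$$

*Greedy rules have $\mathbb ET<\infty$. Hence $C^m(u)=V(u)$, and the optimal $m$-admissible policies are those that are almost surely greedy.*

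*Proof.* The right side of (3) is a monotone continuous operator on $V$. By (1), its iterates from zero increase. They are bounded by the distances to the terminal states under mean arc costs, because the expectation of a minimum is at most the minimum of the expectations. Their limit solves (3).

Given the past, $\xi_k$ and $\zeta_k$ have mean zero and bounded variance. Their sums up to a stopping time of finite mean therefore have mean zero, and summing (4) gives (5). For a greedy rule, summing only up to $\min\{T,k\}$ and using $V\ge0$ gives $\mathbb E\min\{T,k\}\le V(z)$ for every $k$. ■

We will also use the following estimate. Suppose that each $D_k$, given the history before message $k$, is either zero or the difference of two centered variables of the kind in (2). The Cauchy–Schwarz inequality bounds the conditional expectation of $e^{\lambda D_k}$ by $e^{4K\lambda^2}$ when $0\le\lambda\le1/(2K)$. By Markov's inequality,

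$$\Pr\Big(\sum_{k<L}D_k\ge y\Big)\le\exp(-\lambda y+4K\lambda^2L)\qquad\text{for }0\le\lambda\le\frac1{2K}. \tag{6}$$

## 3 Acyclic Policies and Marginal Cost Pricing

### 3.1 Long Cycles

Two states at the same node can have very different values, so a long cycle need not be wasteful in itself. However, if the rest of the trip would have been permitted without the cycle, then the cycle was wasted. The next result shows that a greedy traveler rarely makes such a cycle.

**Proposition 2.** *Suppose the costs have volatility at most $K$. Run a greedy policy from a live state $z$ ending at $i\ne v$. For $\ell\ge1$, let $E_\ell$ be the event that $X_\ell=i$ and that no other node of $z$ is visited after step $\ell$. Then $E_\ell$ is empty for $\ell\le m+1$, and*

$$\Pr(E_\ell)\le e^{-\ell/(32K)}.$$

*Proof.* The first claim follows from admissibility, so let $\ell\ge m+2$. If $X_\ell=i$, introduce a shadow traveler who has skipped the first $\ell$ steps. Set $Z'_\ell=z$, and set $Z'_{k+1}=Z'_k\cdot X_{k+1}$ for as long as $X_{k+1}\in\Gamma(Z'_k)$.

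Call step $k$ *active* if $\ell\le k<\min\{T,\ell+m\}$ and $Z'_k$ is defined. Whether a step is active is known before its message is drawn. At an active step, both travelers are at the same node, and we put $\xi'_k=Y(Z'_k)-V(Z'_k)$ using the same message.

Suppose $E_\ell$ occurs, and let $S=\min\{T,\ell+m\}$. The walk $X_\ell,\dots,X_T$ is $m$-admissible and contains no node of $z$ other than $i$. Hence $z$ followed by $X_{\ell+1},\dots,X_T$ is an $m$-admissible walk to $v$. The shadow is therefore defined until the end of the trip, and the active steps are exactly $\ell,\dots,S-1$.

At step $S$, either both states are terminal or both equal $(X_\ell,\dots,X_{\ell+m})$. Thus $V(Z'_S)=V(Z_S)$. The real traveler has zero regret and the shadow has nonnegative regret, so (4) gives

$$\sum_{k<S}c_k+V(Z_S)=V(z)+\sum_{k<S}\xi_k,\qquad
\sum_{\ell\le k<S}c_k+V(Z_S)\ge V(z)+\sum_{\ell\le k<S}\xi'_k.$$

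Subtracting, and using $c_k\ge1+\zeta_k$ for $k<\ell$, shows that on $E_\ell$,

$$\ell\le\sum_{k<\ell}(\xi_k-\zeta_k)+\sum_{\ell\le k<S}(\xi_k-\xi'_k). \tag{7}$$

On the whole probability space, define $D_k=\xi_k-\zeta_k$ for $k<\min\{\ell,T\}$, $D_k=\xi_k-\xi'_k$ at active steps, and $D_k=0$ otherwise. Since $\ell+m\le2\ell$, the event $E_\ell$ implies $\sum_{k<2\ell}D_k\ge\ell$. Applying (6) with $\lambda=1/(16K)$ completes the proof. ■

If a trip is not a path, consider the first step $k$ whose node is visited again. Then $k<n$, and no earlier node is ever revisited, so some $E_\ell$ occurs for the trip starting at $Z_k$. Summing over $k$ and $\ell$ shows that every optimal $m$-admissible policy satisfies

$$\Pr(\text{the trip repeats a node})\le32Kn\,e^{-m/(32K)}. \tag{8}$$

### 3.2 Removing All Cycles

The bound (8) deteriorates as the network grows. We now construct a policy that never cycles and whose relative loss does not depend on the network. Define

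$$\delta_m=3000K^2e^{-m/(128K)}.$$

**Proposition 3.** *On every directed network whose costs have volatility at most $K$, for every origin $u$ and every $m\ge0$,*

$$(1-\delta_m)\,C^\infty(u)\le C^m(u)\le C^\infty(u).$$

*If $\delta_m<1$, the acyclic policy $\hat\pi$ constructed below has expected cost at most $C^m(u)/(1-\delta_m)$.*

*Proof.* Expected costs are nonnegative, so we may assume $\delta_m<1$. Put

$$a=\frac1{64K},\qquad w=1+a,\qquad\eta=\frac{e^{-am}}a.$$

The assumption $\delta_m<1$ implies $\eta\le a/2$. By Proposition 2, from every live nonterminal state,

$$\sum_\ell w^\ell\Pr(E_\ell)\le\sum_{\ell>m}e^{-a\ell}\le\eta. \tag{9}$$

*A measure of risk.* Let $\pi$ be the greedy policy that breaks ties by a fixed order on nodes. Its states form a Markov chain. Consider an $m$-admissible walk $h=(X_0,\dots,X_k)$ whose final state is live, and continue it using $\pi$. Let $\sigma$ be the least $\ell\ge0$ for which $X_{k+\ell}\in\{X_0,\dots,X_{k-1}\}$, with $\sigma=\infty$ if there is none. Define

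$$F(h)=\mathbb E\big[w^\sigma;\ \sigma<\infty\big].$$

Then $F(h)=1$ if the last node of $h$ is a revisit. Also, $F(h)=0$ if $h$ is a single node or a path ending at $v$.

Let $h$ be a path not ending at $v$, let $J$ be the next node chosen by $\pi$, and write $hJ$ for the extended walk. We claim that

$$\mathbb E\,F(hJ)\le\frac{F(h)+\eta}{w}. \tag{10}$$

Let $\sigma'$ be the least $\ell\ge1$ for which $X_{k+\ell}\in\{X_0,\dots,X_k\}$. By the Markov property, the left side of (10) equals $\mathbb E[w^{\sigma'-1};\sigma'<\infty]$. Since $h$ is a path, $\sigma\ge1$ and so $\sigma'\le\sigma$. The outcomes with $\sigma<\infty$ therefore contribute at most $F(h)/w$. If $\sigma=\infty$ and $\sigma'=\ell$, then $E_\ell$ occurs for the trip starting at $Z_k$. By (9), these outcomes contribute at most $\eta/w$. This proves (10).

*The policy.* Define the set of safe moves and the probability that $\pi$ chooses an unsafe one:

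$$B(h)=\{j\in\Gamma(Z_k):F(hj)<1\},\qquad q(h)=\Pr(J\notin B(h)).$$

If $h$ is a path with $F(h)<1$, then Markov's inequality and (10) give

$$q(h)\le\frac{F(h)+\eta}{w}\le\frac{1+a/2}{1+a}\le1-\frac a4. \tag{11}$$

In particular, $B(h)$ is nonempty. The policy $\hat\pi$ chooses the node $\hat J\in B(h)$ minimizing $c_{X_kj}+V(Z_k\cdot j)$, with the same tie-breaking order as $\pi$.

A safe move is never a revisit. By induction, the walk of $\hat\pi$ is always a path with $F<1$, and a safe move is always available. Hence $\hat\pi$ is acyclic and reaches $v$ within $n-1$ steps.

*Frequency of deviations.* If $J$ is safe, then $\hat J=J$. Otherwise $F(h\hat J)<1\le F(hJ)$. Thus (10) also holds for $\hat J$.

From now on, let $h_k$ and $T$ refer to the trip under $\hat\pi$, and put $Q=\mathbb E\sum_{k<T}F(h_k)$. Since $F(h_0)=F(h_T)=0$, summing (10) gives $Q\le(Q+\eta\,\mathbb ET)/w$. Hence $Q\le\eta\,\mathbb ET/a$, and by (11),

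$$\mathbb E\sum_{k<T}q(h_k)\le\frac{Q+\eta\,\mathbb ET}{w}\le\frac\eta a\,\mathbb ET. \tag{12}$$

*Cost of deviations.* Condition on the history before message $k$, and write $q=q(h_k)$. The regret $r_k$ is a minimum over $B(h_k)$ minus a minimum over $\Gamma(Z_k)$. Both are variables of the kind in (2), so $\operatorname{Var}r_k\le8K$. Moreover, $r_k\ne0$ with probability at most $q$. By Cauchy–Schwarz,

$$(\mathbb Er_k)^2\le q\,\mathbb Er_k^2\le q\big(8K+(\mathbb Er_k)^2\big).$$

Since $1-q\ge a/4$, the conditional expected regret is at most $\sqrt{32Kq/a}$. Removing the conditioning, and using Cauchy–Schwarz and (12),

$$\mathbb E\sum_{k<T}r_k\le\sqrt{\frac{32K}a}\,\sqrt{\mathbb ET\cdot\frac\eta a\,\mathbb ET}=2^{23/2}K^2e^{-m/(128K)}\,\mathbb ET\le\delta_m\,\mathbb ET.$$

Let $\hat C$ be the expected cost of $\hat\pi$. By (5), $\hat C\le C^m(u)+\delta_m\mathbb ET\le C^m(u)+\delta_m\hat C$. Since $C^\infty(u)\le\hat C$, the result follows. ■

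### 3.3 Marginal Cost Tolls

We next add congestion, using the steady-state model of Rambha et al. (2018). The network is strongly connected, each arc has finitely many states, and the demands $d_{uv}$ have total $d$. The flow $x_e$ on a link-state $e$ is the expected number of traversals of that arc in that state, summed over all travelers.

Assume that each delay function $t_e$ is a polynomial of degree at most $p\ge1$, with nonnegative coefficients and $t_e(0)>0$. This includes the usual Bureau of Public Roads functions. The total expected travel time, the marginal tolls, and the marginal costs are

$$\mathrm{TETT}(\mathbf x)=\sum_ex_et_e(x_e),\qquad\tau_e(x_e)=x_et'_e(x_e),\qquad\hat t_e=t_e+\tau_e.$$

Let $\Omega_m$ and $\Omega_\infty\subseteq\Omega_m$ be the sets of flows generated by $m$-admissible and acyclic policies. Both are convex because policies may be randomized, and $\Omega_\infty$ is a polytope. Let $\mathrm{TETT}_m$ be the infimum of TETT over $\Omega_m$, which is the $m$-SOR value. Let $\mathbf x^*$ minimize TETT over $\Omega_\infty$, with value $\mathrm{TETT}^*$.

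A manager who solves the relaxation obtains some $\mathbf x\in\Omega_m$ and posts the fixed link-state tolls $\boldsymbol\tau(\mathbf x)$. Travelers who never cycle then reach an *acyclic UER*, a flow $\mathbf y\in\Omega_\infty$ in which every used policy is a cheapest acyclic policy. Such a flow satisfies

$$\big(\mathbf t(\mathbf y)+\boldsymbol\tau(\mathbf x)\big)\cdot(\mathbf y'-\mathbf y)\ge0\qquad\forall\,\mathbf y'\in\Omega_\infty. \tag{13}$$

**Proposition 4.** *Under these assumptions on the delays, let $\mathbf x\in\Omega_m$, let $\mathbf y$ be any acyclic UER under the tolls $\boldsymbol\tau(\mathbf x)$, and put $\kappa=(p+1)p^32^{p+1}$.*

*(a) Suppose the costs $\hat{\mathbf t}(\mathbf x^*)$ have volatility at most $K$. Then $\mathrm{TETT}_m\ge(1-(p+1)\delta_m)\mathrm{TETT}^*$. If also $\mathrm{TETT}(\mathbf x)\le(1+\gamma)\mathrm{TETT}_m$, then*

$$\mathrm{TETT}(\mathbf y)\le\big(1+\kappa\gamma+\kappa(p+1)\delta_m\big)\mathrm{TETT}^*.$$

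*(b) Suppose instead that $\mathbf x$ is an exact $m$-SOR solution and that $\hat{\mathbf t}(\mathbf x)$ has volatility at most $K$. With $\varphi=32Knd\,e^{-m/(32K)}$,*

$$\mathrm{TETT}(\mathbf y)\le\mathrm{TETT}^*+\kappa\big(\mathrm{TETT}(\mathbf x+\varphi\mathbf1)-\mathrm{TETT}(\mathbf x)\big).$$

*Proof.* Write $\rho(\mathbf x)=(\mathbf t(\mathbf x)-\mathbf t(\mathbf x^*))\cdot(\mathbf x-\mathbf x^*)\ge0$. We first show that

$$\mathrm{TETT}(\mathbf y)-\mathrm{TETT}^*\le\kappa\,\rho(\mathbf x). \tag{14}$$

For $f,g,b\ge0$ and an integer $k\ge1$, we use the Young-type inequality

$$k|f^k-b^k|\,|g-b|\le\tfrac12(g^k-b^k)(g-b)+k^32^k(f^k-b^k)(f-b). \tag{15}$$

If $|g-b|\le k^22^k|f-b|$, the last term alone suffices. Otherwise, put $M=\max\{g,b\}$. Then $\max\{f,b\}\le2M$, and

$$|f^k-b^k|\le k(2M)^{k-1}|f-b|\le\frac{M^{k-1}|g-b|}{2k}\le\frac{|g^k-b^k|}{2k},$$

so the first term suffices.

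Apply (15) to each nonconstant monomial of $t_e$, with $(f,g,b)=(x_e,y_e,x_e^*)$, and sum to obtain

$$H:=\sum_e|\tau_e(x_e)-\tau_e(x_e^*)|\,|y_e-x_e^*|\le\tfrac12\rho(\mathbf y)+p^32^p\rho(\mathbf x).$$

Optimality of $\mathbf x^*$ gives $\hat{\mathbf t}(\mathbf x^*)\cdot(\mathbf y-\mathbf x^*)\ge0$. Adding (13) with $\mathbf y'=\mathbf x^*$ yields $\rho(\mathbf y)\le H$. Hence $H\le p^32^{p+1}\rho(\mathbf x)$. By convexity and (13),

$$\mathrm{TETT}(\mathbf y)-\mathrm{TETT}^*\le\hat{\mathbf t}(\mathbf y)\cdot(\mathbf y-\mathbf x^*)\le\big(\boldsymbol\tau(\mathbf y)-\boldsymbol\tau(\mathbf x)\big)\cdot(\mathbf y-\mathbf x^*)\le p\rho(\mathbf y)+H\le(p+1)H.$$

This proves (14).

To bound $\rho(\mathbf x)$, note that for $f,b\ge0$,

$$\big(t_e(f)-t_e(b)\big)(f-b)\le ft_e(f)-bt_e(b)-\hat t_e(b)(f-b). \tag{16}$$

Indeed, the right side exceeds the left by $b\,[t_e(f)-t_e(b)-t'_e(b)(f-b)]$, which is nonnegative because $t_e$ is convex.

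(a) Fix the costs $\mathbf c=\hat{\mathbf t}(\mathbf x^*)$. Since $\mathbf x^*$ minimizes $\mathbf c\cdot\mathbf x'$ over $\mathbf x'\in\Omega_\infty$, applying Proposition 3 to each origin-destination pair gives $\mathbf c\cdot\mathbf x\ge(1-\delta_m)\,\mathbf c\cdot\mathbf x^*$. Also $\mathbf c\cdot\mathbf x^*\le(p+1)\mathrm{TETT}^*$. Summing (16) with $(f,b)=(x_e,x_e^*)$ gives

$$0\le\rho(\mathbf x)\le\mathrm{TETT}(\mathbf x)-\mathrm{TETT}^*+(p+1)\delta_m\mathrm{TETT}^*$$

for every $\mathbf x\in\Omega_m$. This proves the first claim. The second follows from (14) and $\mathrm{TETT}_m\le\mathrm{TETT}^*$.

(b) Optimality of $\mathbf x$ gives $\hat{\mathbf t}(\mathbf x)\cdot(\mathbf x^*-\mathbf x)\ge0$. Summing (16) with $(f,b)=(x_e^*,x_e)$ then gives $\rho(\mathbf x)\le\mathrm{TETT}^*-\mathrm{TETT}(\mathbf x)$.

The policies generating $\mathbf x$ are optimal for the costs $\hat{\mathbf t}(\mathbf x)$. By (8), the trips that repeat a node have total mass at most $\varphi$. Let each traveler follow his policy until the next move would revisit a node, or would leave no route to the destination through unvisited nodes. At that point, let him finish along any path through unvisited nodes.

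The modified policies are acyclic. Trips that were paths are unchanged, and each changed trip uses a link-state at most once. The new flow is therefore at most $\mathbf x+\varphi\mathbf1$, so $\mathrm{TETT}^*\le\mathrm{TETT}(\mathbf x+\varphi\mathbf1)$. Now apply (14). ■

The bound in part (a) does not depend on the size of the network. A valid $K$ can be found in advance from $0\le x_e^*\le d$, although it may be very conservative. Part (b) is a certificate that uses only the solution of the relaxation.

## 4 Solution Methods

Assume that all data are rational and that the finitely many messages at each node are listed with their probabilities. For independent arcs and bounded out-degree, this list has polynomial size. Algorithm 1 implements the policy of Proposition 3.

**Algorithm 1** ACYCLIC-OSP$(G,u,v,K,\varepsilon)$

> **Step 1: Solve the relaxation.** Set $m=\lceil128K\ln(6000K^2/\varepsilon)\rceil$ and $w=1+1/(64K)$. Enumerate the live states and solve (3). Let $P$ be the transition matrix of the greedy policy $\pi$.
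>
> **Step 2: Travel.** While the current state $z$ ends at a node $i\ne v$:
>
> (i) Set $f=0$ at terminal states, and $f=1$ at states ending at a visited node, including $i$. Solve $f=wPf$ at the remaining live states.
>
> (ii) Observe the message. Among the nodes $j\in\Gamma(z)$ with $f(z\cdot j)<1$, move to one that minimizes $c_{ij}+V(z\cdot j)$, breaking ties as $\pi$ does.

**Proposition 5.** *Let out-degrees be at most $\Delta\ge2$, let an integer $K\ge1$ be given, and let $0<\varepsilon\le1$. Each of the following can be done in time $(2K/\varepsilon)^{O(K\log\Delta)}$ times a fixed polynomial in the input size.*

*(a) If the costs have volatility at most $K$, estimate $C^\infty(u)$ within a factor $1+\varepsilon$, and execute an acyclic policy of expected cost at most $(1+\varepsilon)C^\infty(u)$.*

*(b) If the delays are as in Section 3.3 with $p$ fixed, and $\hat{\mathbf t}(\mathbf x^*)$ has volatility at most $K$, compute nonnegative link-state tolls under which every acyclic UER has TETT at most $(1+\varepsilon)\mathrm{TETT}^*$.*

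*Proof.* (a) The choice of $m$ gives $\delta_m\le\varepsilon/2$, so $1/(1-\delta_m)\le1+\varepsilon$. The number of states is at most $n(m+1)\Delta^m=n(2K/\varepsilon)^{O(K\log\Delta)}$. The live ones are found by a backward search.

To solve (3), maximize $\sum_zU(z)$ subject to $U=0$ at terminal states and $U(z)\le\mathbb E\min_{j\in\Gamma(z)}(c_{ij}+U(z\cdot j))$ elsewhere. This is a linear program with one extra variable for each state and message. The function $V$ is feasible, and iterating the constraints along $\pi$ shows that every feasible $U$ satisfies $U\le V$. Thus $V$ is the unique optimum.

The function $f$ that assigns to each state the expectation of $w^\sigma$ on $\{\sigma<\infty\}$, where $\sigma$ is the time taken by $\pi$ to hit a visited node, satisfies the system in Step 2. It also satisfies $f(z\cdot j)=F(hj)$ for the current path $h$. We must check that it is finite and is the only solution.

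Under $\pi$, started at any live state $z'$, the event $T\ge L$ implies $\sum_{k<L}(\xi_k-\zeta_k)\ge L-V(z')$ by (4). Taking $\lambda=1/(8K)$ in (6) gives

$$\Pr(T\ge L)\le e^{V(z')/(8K)}e^{-L/(16K)}.$$

Hence the restriction of $P$ to any set of nonterminal states has spectral radius at most $e^{-1/(16K)}<1/w$. This proves finiteness and uniqueness. Algorithm 1 therefore executes $\hat\pi$ using at most $n-1$ linear systems, and Proposition 3 gives both guarantees.

(b) Choose $\gamma=\varepsilon/(2\kappa)$, and take the least $m$ with $\kappa(p+1)\delta_m\le\varepsilon/2$. Introduce a nonnegative flow variable for each destination, live nonterminal state, message, and move. Require the flow leaving a state under a message to equal the probability of that message times the flow originating at or entering the state. The link-state flows are linear in these variables, so TETT is a convex polynomial in them.

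Every flow in $\Omega_m$ gives a feasible point. Conversely, splitting travelers in the proportions of a feasible point defines $m$-admissible policies. Their flows are the least nonnegative solution of the corresponding conservation equations, and so are no larger than the given ones. The optimal value is therefore $\mathrm{TETT}_m$.

Let $t_{\min}=\min_et_e(0)$. The optimum is at least $t_{\min}d$, and the variables may be bounded by the TETT of any assignment to fixed paths divided by $t_{\min}$. The ellipsoid method (Grötschel et al., 1988) thus finds a solution of relative accuracy $\gamma$ in time polynomial in the size of the program and $\log(1/\gamma)$. Proposition 4(a) applies to the flow of the resulting policies. ■

For fixed $K$ and $\Delta$, the running time is polynomial in the input size and $1/\varepsilon$. For unbounded degrees, it remains polynomial for fixed $K$ and $\varepsilon$.

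Very short arcs can be handled at an additive loss. Suppose the costs are merely nonnegative, with spread at most $R$. Adding $s>0$ to every arc gives volatility at most $\max\{1,R^2/(8s^2)\}$. Algorithm 1 then has expected cost at most $(1+\varepsilon)(C+s\bar T)$, where $C$ and $\bar T$ are the expected cost and expected number of arcs of any acyclic policy.

## 5 Demonstration of Tightness

The first examples adapt the Hamiltonian path construction of Polychronopoulos and Tsitsiklis (1996) and Rambha et al. (2018) to positive costs. Take a directed graph with unit arc costs and an origin $u$. Add a destination $v$, and give every other node an exit arc to $v$. Each exit independently costs 1 with probability $\alpha$ and $1+R$ otherwise, where $1/R<\alpha<1$. Call the result an *exit network*.

Suppose the longest path from the current node through unvisited nodes of the original graph has $k$ nodes, counting the current one. By induction, the optimal acyclic cost is $g_k$, where $g_0=R$ and $g_k=1+(1-\alpha)g_{k-1}$. Indeed, the $g_k$ decrease, so the traveler takes a cheap exit when one is offered and otherwise continues along a longest path for as long as he can. Therefore

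$$C^\infty(u)=\frac1\alpha+\Big(R-\frac1\alpha\Big)(1-\alpha)^k, \tag{17}$$

where $k$ is the number of nodes in a longest path from $u$.

For an integer $K\ge8$, we use $\alpha=4/K$ and $R=K/2$. The rare-incident case of Section 2 shows that the volatility is at most $K$. With $\beta=1-4/K\ge e^{-8/K}$, equation (17) becomes

$$C^\infty(u)=\frac K4\,(1+\beta^k). \tag{18}$$

**Proposition 6.** *For every $m\ge0$, the following hold on suitable networks with out-degree at most two and independent arcs with at most two states.*

*(a) For every integer $K\ge8$, there is an instance of volatility at most $K$ with $C^\infty(u)/C^m(u)\ge1+e^{-8(m+2)/K}$.*

*(b) For every $R\ge8$, there is an instance with costs at least 1, spread at most $R$, and $C^\infty(u)/C^m(u)\ge1+(m+3)^{-3/2}e^{-16(m+3)/R^2}$.*

*Proof.* (a) Use the exit network on a directed cycle of $m+2$ nodes. Circling until an exit is cheap is $m$-admissible and has expected cost $1/\alpha=K/4$. Now apply (18) with $k=m+2$.

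(b) Let $L\in\{m+2,m+3\}$ be even. The nodes are pairs $(b,j)$, with height $1\le b\le L+2$ and $j\in\mathbb Z_L$. Height zero is identified with $v$. Every arc changes the height by one and increases $j$ by one.

Below the top height, the upward arc costs 1. The downward arc costs 1 with probability $1/2+2/R$ and $1+R$ otherwise. At the top height there is only a downward arc, of cost $R/4$. Every cycle has length divisible by $L$, so every walk is $m$-admissible.

Substitution shows that $V=bR/4$ solves (3). Below the top height, the greedy policy descends exactly when the downward arc is cheap, and any other decision has regret $R/2$.

Start at height $L/2+1$, so that $C^m(u)\le LR/4$. A walk of $L$ steps with $L/2$ descents reaches neither boundary. The greedy traveler therefore returns to $u$ at step $L$ with probability

$$\binom L{L/2}\Big(\frac14-\frac4{R^2}\Big)^{L/2}\ge\frac{e^{-16L/R^2}}{\sqrt{2L}}.$$

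Any policy agrees with the greedy one until its first nongreedy decision. An acyclic policy must therefore make such a decision with at least this probability. By (5), $C^\infty(u)-C^m(u)\ge(R/2)(2L)^{-1/2}e^{-16L/R^2}$. Dividing by $LR/4$ proves the claim. ■

Thus the worst-case error decays as $e^{-\Theta(m/K)}$ in terms of volatility, and as $e^{-\Theta(m/R^2)}$ in terms of spread.

The next result concerns arbitrary algorithms and uses two known facts.

- Deciding whether a directed graph with $n$ nodes and out-degree at most three has a Hamiltonian path from a given node is NP-hard. Under the Exponential Time Hypothesis (ETH), there is a constant $c_0>0$ such that this problem has no $O(e^{c_0n})$ algorithm. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the textbook reduction from 3-SAT (Sipser, 2013), with each variable gadget sized according to the number of occurrences of its variable.
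- Deciding whether a directed graph has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-hard (Fortune et al., 1980).

**Proposition 7.** *Consider networks with independent finite-state arcs whose costs are at least 1.*

*(a) If the spread is at most 1, then $C^\infty=C^0$. For every fixed rational spread $R>1$, computing $C^\infty(u)$ is NP-hard, even with out-degree at most four.*

*(b) Under ETH, there is a constant $c>0$ such that, for every fixed integer $K\ge8$, no algorithm estimates $C^\infty(u)$ within a factor $1+\varepsilon$ in time $(1/\varepsilon)^{cK}$ times a polynomial in the input size, on instances of volatility at most $K$ and out-degree at most four.*

*(c) With no bound on volatility, estimating $C^\infty(u)$ within any factor polynomial in the number of nodes is NP-hard, even if only one arc is random.*

*Proof.* (a) Let $m=0$. If the spread is at most 1, then $Y(i)-V(i)<1$ for every message of positive probability. A greedy move from $i$ to $j$ thus has $V(j)\le Y(i)-1<V(i)$, so the greedy policy is acyclic. If $R>1$, choose a rational $\alpha\in(1/R,1)$. By (17), the value of the exit network determines the length of a longest path from $u$.

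(b) Build the exit network of a Hamiltonian path instance with $n$ nodes. By (18), the values for $k\le n-1$ and $k=n$ have ratio at least

$$\frac{1+\beta^{n-1}}{1+\beta^n}>1+\frac{\beta^n}K.$$

Accuracy $\varepsilon=\beta^n/(3K)$ therefore decides the instance. Since $1/\varepsilon\le3Ke^{8n/K}$, the running time would be $e^{8cn}$ times a polynomial in $n$. This contradicts ETH if $c<c_0/8$.

(c) Take a disjoint paths instance with $n$ nodes in which $s_1$ can reach $t_1$ and $s_2$ can reach $t_2$. Give its arcs unit cost, let $u=s_1$, and put $M=2^n$. Add nodes $g$ and $v$, unit arcs $(t_1,g)$ and $(g,s_2)$, and an arc $(t_2,v)$ of cost $M$. Add an arc $(g,v)$ that costs $M^2$ with probability $1/M$ and 1 otherwise. Delete the nodes that cannot reach $v$.

If the disjoint paths exist, the traveler follows the first one to $g$ and uses the second only when $(g,v)$ is expensive. His expected cost is at most $n+2$.

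Otherwise, an acyclic traveler who reaches $g$ must take $(g,v)$ in either state, since a trip continuing through $s_2$ would contain the two disjoint paths. This arc has mean cost at least $M$ and is not observed before $g$ is reached. A traveler who avoids $g$ pays $M$ on $(t_2,v)$. Hence $C^\infty(u)\ge2^n$. ■

## 6 Summary

This paper studied routing and pricing with recourse for travelers who never revisit a node. When costs at different nodes are independent and have bounded volatility, excluding short cycles approximates this model with an error that is exponentially small in the memory and independent of the network. This gives approximation schemes for acyclic policies and, for polynomial delays with nonnegative coefficients, for system optimal tolls. The schemes are fully polynomial when the out-degree is bounded. Examples show that the exponents have the right order, assuming ETH for the running time, and that the volatility assumption cannot be dropped unless P = NP.

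Several questions remain. (1) The constants are large and were not optimized. The bounds do not by themselves explain why $m=1$ was adequate on the Sioux Falls network, and sharper instance-specific certificates would be useful. (2) For unbounded degrees, it is open whether the running time can be made polynomial in $1/\varepsilon$. (3) The proofs rely on independence between nodes, and extending them to correlated incidents or advance information would require a new argument. (4) Congestion was evaluated at steady-state link-state flows, and a model in which all travelers share one realization of the network would need a separate analysis.
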